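# ASYMPTOTICALLY OPTIMAL USE OF FUNCTION VALUES AND COSTLY GRADIENTS IN SUPERLINEARLY CONVERGENT MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Armijo–Goldstein searches and modified BFGS updates use cheap function values in place of costly gradient information. This paper determines, asymptotically, how much any method can gain in this way. Let a function value cost $1$ and a gradient cost $\gamma\in[1,n]$, and let exact arithmetic be free. For uniformly convex functions with bounded Lipschitz Hessian, the least cost of reaching accuracy $\varepsilon$ is

$$(1+o(1))\,\frac{n\gamma-\gamma^2/2}{\log n}\,\log\log\frac1\varepsilon ,$$

where first $\varepsilon\to0$ and then $n\to\infty$. A globally convergent algorithm with Armijo–Goldstein steplengths attains this cost. The lower bound covers adaptive randomized methods with unlimited memory. It holds almost surely, at every nondegenerate local minimizer, after an arbitrarily small random analytic perturbation of any $C^\infty$ function. In the same almost sure sense, for every $n\ge2$, a line search method that evaluates gradients only at its iterates has R-order at most the positive root of $t^n=t^{n-1}+2$, however it uses the function values on its search lines.

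*Key words:* Quasi-Newton methods, Armijo–Goldstein steplengths, Order of convergence, Efficiency.

## 1. Introduction

We consider the problem

$$\min_{x\in \mathbb R^n} f(x) \tag{1.1}$$

and, to begin with, iterations of the form

$$x_{k+1}=x_k+\lambda_kp_k . \tag{1.2}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $G(x)=\nabla^2f(x)$. The Armijo–Goldstein conditions

$$\alpha_2\lambda_kp_k^Tg_k\le f(x_{k+1})-f(x_k)\le\alpha_1\lambda_kp_k^Tg_k,\qquad 0<\alpha_1<\tfrac12<\alpha_2<1, \tag{1.3}$$

need only function values at the trial points, which is attractive when gradients are expensive. Coope and Price [3] brought function values into the BFGS update as well, replacing the curvature $s_k^Ty_k$ by

$$2\,(f(x_{k+1})-f(x_k)-s_k^Tg_k). \tag{1.4}$$

Deng and Li [4] proved that the resulting method converges globally and superlinearly on uniformly convex functions with Lipschitz Hessian. Related updates appear in [16, 17]. This work raises a quantitative question: how many gradients can function values replace?

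We measure the accuracy of $x_k$, as an approximation to a minimizer $x_*$, by

$$A_k=\log\log\big(e+\|x_k-x_*\|^{-1}\big). \tag{1.5}$$

Thus R-order $t$ corresponds to $A_k/k\to\log t$. We study two classes of methods. In both, every decision may be any Borel function of the earlier answers and of an independent random seed.

A *line search method* first learns $f$ and $\nabla f$ at $x_1$. At iteration $k$ it chooses a line $\Gamma_k$ through $x_k$ and learns $f$ on all of $\Gamma_k$. It then chooses any $x_{k+1}\in\Gamma_k$ and learns $\nabla f(x_{k+1})$. Descent is not required.

A *general method* makes queries of three kinds, at arbitrary places.

- A scalar query returns one linear combination of $f$ and its derivatives of order at most three at a point, for instance $f(x)$.
- A vector query returns the pair $(f(x),\nabla f(x))$ or a product $G(x)v$.
- A line query returns the restriction of $f$ to a line.

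After $k\ge0$ queries the method names a point $x_k$. Let $N_k$ be the number of vector queries among them, and let $M_k$ be the number of scalar queries plus three times the number of line queries. The cost is $\gamma N_k+M_k$, and the limiting value of $A_k/(\gamma N_k+M_k)$ is the *efficiency*. A method that stops is regarded as repeating a gradient query. Put

$$Q=n\gamma-\gamma^2/2,\qquad 1\le\gamma\le n. \tag{1.6}$$

Modified updates aim to exploit the smoothness of typical functions, so we want limits that hold for typical smooth functions. Let

$$u(x)=e^{-\|x\|^2}\sum_{\alpha\in\mathbb N^n}\xi_\alpha\frac{x^\alpha}{\alpha!}, \tag{1.7}$$

where the $\xi_\alpha$ are independent standard normal variables. A statement holds for *almost every* $f$ if, for each $f_0\in C^\infty(\mathbb R^n)$ and each $\eta>0$, it holds with probability one for $f=f_0+\eta u$. This is a form of prevalence [7]. The method may know $f_0$ and $\eta$, and the exceptional event depends on the method.

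We prove the following at every nondegenerate local minimizer of almost every $f$.

(I) For $n\ge2$, a line search method has R-order at most the positive root of $t^n=t^{n-1}+2$. If it is also given all gradients on its search lines, which covers Wolfe searches, the same bound holds with $n-1$ in place of $n$.

(II) For $n\ge3$, a general method has efficiency at most $(\log n+2\log\log n+O(1))/Q$.

Both bounds are sharp as $n\to\infty$ for uniformly convex functions with bounded Lipschitz Hessian. It follows that $\mu n$ function values per gradient, with $\mu$ bounded, multiply the logarithm of the best order per gradient by asymptotically

$$\Psi(\mu)=1+\mu+\sqrt{\mu^2+2\mu}. \tag{1.8}$$

Hence $o(n)$ function values or exact line searches per gradient give no gain to leading order. When $\gamma=n/2$, on the other hand, the best mixture is asymptotically $4/3$ times as efficient as the best method using only gradients or only values.

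Earlier work on the order mostly concerns particular methods. Under a condition on the iterates, Ritter [12] proved an error estimate for variable metric methods with exact searches, whose order is the root of $t^n=t^{n-1}+1$. Xu and Hu [15] showed that this estimate can fail without such a condition. Kumada, Marumo and Takeda [10] obtain the same order globally from exact generalized eigenvectors of the Hessian.

Limits for whole classes of methods go back to Brent, Winograd and Wolfe [2], who treated one variable. Jankowska [8] studied secant information in several variables under conditions on the position of the points. Kung and Traub [11] considered the relative price of a derivative for scalar iterations with two evaluations. The recent lower bounds for exact function values in [6, 9] concern worst cases in broad convex classes, rather than local order.

Our proofs borrow from [2] the use of perturbations that vanish on all earlier data, and from [14] the conditioning of Gaussian measures on adaptive information. The main difficulty is to show that what remains unknown about the Hessian keeps the minimizer uncertain.

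The algorithm that attains the bounds reuses a difference Hessian, as in Shamanskii [13], Brent [1], and Doikov and Grapiglia [5]. It computes one $d\times d$ block from function values, with (1.4) on the diagonal, and the other entries from gradients.

**Algorithm (M)**

1° Choose $x$ and an integer $d\in[0,n]$. Set $S=\lceil n/\log n\rceil$ and $\nu=1$. Compute $f(x)$ and $g=\nabla f(x)$. Stop whenever $g=0$;

2° Set $h=\min\{\|g\|,1/\nu\}$. For $j>d$ and $i\le j$ set
$$B_{ij}=B_{ji}=e_i^T(\nabla f(x+he_j)-g)/h;$$

3° For $i\le d$, and for $i<j\le d$, respectively, set
$$B_{ii}=2\,(f(x+he_i)-f(x)-he_i^Tg)/h^2,$$
$$B_{ij}=B_{ji}=(f(x+he_i+he_j)-f(x+he_i)-f(x+he_j)+f(x))/h^2;$$

4° If $B$ is not positive definite, replace it by $I$;

5° Repeat $S$ times: set $p=-B^{-1}g$, find $\lambda$ satisfying (1.3) by doubling and bisection from $\lambda=1$, replace $x$ by $x+\lambda p$, and compute $g=\nabla f(x)$;

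6° Increase $\nu$ by one and begin a new cycle at 2°.

## 2. Main Results

The analysis of Algorithm (M) uses the following global form of the hypothesis of [4]. Theorems 2.1 and 2.2 do not need it.

**Assumption A.** The function $f$ is twice continuously differentiable, and for some $\kappa\ge1$,

$$\kappa^{-1}I\preceq G(x)\preceq\kappa I,\qquad \|G(x)-G(x')\|\le\kappa\|x-x'\|\qquad (x,x'\in\mathbb R^n).$$

We first prepare the almost sure bounds. Fix a method, $f=f_0+\eta u$, a number $R>1$ and an integer $L\ge1$.

*Localization.* A *window* consists of a closed ball $D$, with rational centre $z$ and rational radius $\varrho$, and an integer $\beta\ge1$. Let $\Omega$ be the set of smooth functions satisfying

$$G(x)\succeq I/\beta,\qquad |\partial^\alpha f(x)|\le\beta,\qquad \|\nabla f(z)\|\le\varrho/(8\beta) \tag{2.1}$$

for $x\in D$ and $|\alpha|\le3L+2$. Let $\Omega'$ be the convex set obtained by halving the first bound and doubling the other two.

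For $f\in\Omega'$ the gradient points outward on $\partial D$. Hence $f$ has a unique stationary point $x_*=x_*(f)$ in $D$, and $\|x_*-z\|\le\varrho/2$. Write $G_*=G(x_*)$. Every nondegenerate local minimizer of a smooth $f$ arises from some window with $f\in\Omega$. There are countably many windows, so it suffices to treat one.

*Stages and constants.* The proofs run through stages $\nu=0,1,\dots$. At stage $\nu$ we put

$$r=r_\nu=\exp(-aR^\nu), \tag{2.2}$$

where $a$ is a large integer. The letter $C$ denotes bounds of the form $\exp(c(\nu+1)^2)$, where $c$ depends only on $n,\eta,R,L$ and the window. Finitely many such bounds occur. We take $a$ so large that each satisfies $C\le r^{-1/4}$ at every stage.

At each stage we shall discard an event of probability at most $Cr^{1/2}$. The total is at most $\sum_\nu r_\nu^{1/4}$, which tends to zero as $a\to\infty$. Thus, almost surely, there is an $a$ for which no discarded event occurs.

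*Perturbations.* Let $\mathcal P$ be the space of polynomials of degree at most two. The norm $|q|$ of a polynomial is the Euclidean norm of its coefficients. A *weight* at stage $\nu$ is a function $\omega=e^{-\|x\|^2}P$, where $P\ne0$ is a product of at most $2\nu+2$ polynomials of degree at most six, with coefficients bounded in terms of $n$.

For $q\in\mathcal P$, the derivatives of $\omega q$ up to order $3L+2$ are bounded by $C|q|$ on $D$. So $f+\omega q\in\Omega'$ if $f\in\Omega$ and $|q|\le r^2$. By implicit differentiation, the derivatives of $q\mapsto x_*(f+\omega q)$ up to order $3L+1$ are bounded by $C$ while $f+\omega q\in\Omega'$. The first derivative at zero is

$$-G_*^{-1}J,\qquad\text{where } Jq=\nabla(\omega q)(x_*). \tag{2.3}$$

An *observation* is one of the adaptively chosen linear maps by which the method learns about $f$. We may split a vector query into its components, and we may insert zero maps. Let $\mathcal F$ be the $\sigma$-field generated by the seed and a fixed number of initial observations. Call $(\mathcal F,\omega,W)$ *admissible* if the weight $\omega$ and the subspace $W\subset\mathcal P$ are $\mathcal F$-measurable and these observations vanish on $\omega W$.

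If the triple is admissible and $q\in W$ is an $\mathcal F$-measurable unit vector, then

$$f=f'+t\,\omega q, \tag{2.4}$$

where, given $\mathcal F$ and $f'$, the variable $t$ is normal with standard deviation at least $1/C$.

To see this, write $\omega q=e^{-\|x\|^2}\sum c_\alpha x^\alpha/\alpha!$. Since $(12\nu+14)!\le C$, we have $\sum c_\alpha^2\le C$. Take $t=\eta\sum c_\alpha\xi_\alpha/\sum c_\alpha^2$. For fixed observations, $t$ is uncorrelated with them and with $f'$, and hence independent of them. Adaptive choice gives the same conditional law, by induction, because each observation is a fixed linear map once the past is given (see [14, Chapter 6]).

The first lemma rests on the classical bound for the logarithmic derivative of a polynomial away from its zeros.

**Lemma 2.1.** *Let $(\mathcal F,\omega,W)$ be admissible. Let $\Phi$ be an $\mathcal F$-measurable smooth function whose derivatives up to order $3L+1$ are bounded by $C$ on $D$. Put $\varphi(q)=\Phi(x_*(f+\omega q))$. Outside an event of probability at most $Cr^{1/2}$, if $f\in\Omega$ then*

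$$|\varphi(q)-\varphi(0)|\le r^{-2}|q|\,\big(|\varphi(0)|+r^L\big)\qquad(q\in W,\ |q|\le r^2). \tag{2.5}$$

**Proof.** First let $\psi$ be a function on an interval with $|\psi^{(2L+2)}|\le C$. Divide the real line into cells of length $r^{1/2}$. On the part of the interval in one cell, a Taylor polynomial $P$ of degree at most $2L+1$ satisfies

$$|\psi-P|+|\psi'-P'|\le Cr^{L+1/2}\le r^L .$$

At distance at least $(2L+1)r$ from the complex zeros of $P$ we have $|P'|\le|P|/r$. If $P\equiv0$, this inequality holds everywhere. Therefore

$$|\psi'|\le(|\psi|+r^L)/r \tag{2.6}$$

outside a set of length at most $2(2L+1)^2r$ in each cell. The maxima over the cells of a unimodal probability density bounded by $C$ add up to at most $Cr^{-1/2}$. Under such a density, (2.6) fails with probability at most $Cr^{1/2}$.

Now take coordinates in an $\mathcal F$-measurable orthonormal basis of $W$. For each basis vector use (2.4), and let $\psi(t)$ be $\partial^\alpha\varphi(0)$, where $|\alpha|<L$. This is defined on the interval of $t$ for which $f\in\Omega'$. After discarding these boundedly many failures, induction gives

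$$|\partial^\alpha\varphi(0)|+r^L\le(2/r)^{|\alpha|}\big(|\varphi(0)|+r^L\big),\qquad|\alpha|\le L .$$

By Taylor's formula, the left side of (2.5) is at most

$$Cr^{-1}|q|\big(|\varphi(0)|+r^L\big)+C|q|^{L+1}.$$

This proves (2.5). □

This lemma is enough to treat line search methods.

**Theorem 2.1.** *Let $n\ge2$. Put $w=n$ for a line search method, and $w=n-1$ if the method is also given $\nabla f$ on every search line. Let $t_w>1$ solve $t^w=t^{w-1}+2$. Then, for almost every $f$ and every nondegenerate local minimizer $x_*$,*

$$\limsup_{k\to\infty}A_k/k\le\log t_w .$$

**Proof.** Fix a rational $R>t_w$. Then

$$\frac{R^{-1}+R^{-w}}{1-R^{-w}}=1-\epsilon\quad\text{with }\epsilon>0. \tag{2.7}$$

Take $L\ge4/\epsilon$, and put $\Gamma_0=\{x_1\}$. The sets $\Gamma_j$ with $\max\{0,\nu-n+2\}\le j\le\nu$ form a connected chain of at most $n-1$ lines. They therefore lie in the zero set of an affine function $\ell_\nu$ with $|\ell_\nu|=1$. We choose it measurably from the information $\mathcal F$ available just before $\Gamma_\nu$ is examined. Define

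$$P_\nu=\ell_\nu P_{\nu-w},\qquad P_\nu=1\ \ (\nu<0),\qquad \omega=e^{-\|x\|^2}P_{\nu-1}P_\nu .$$

If $w=n-1$, then $P_\nu$ vanishes on $\Gamma_0,\dots,\Gamma_\nu$. Hence $\omega$ and $\nabla\omega$ vanish on $\Gamma_0,\dots,\Gamma_{\nu-1}$.

If $w=n$, then $P_\nu$ vanishes at $x_1,\dots,x_{\nu+1}$, and on every $\Gamma_j$ with $j\le\nu$ and $j\not\equiv\nu+1\pmod n$. Hence $\omega$ vanishes on $\Gamma_0,\dots,\Gamma_{\nu-1}$, and $\nabla\omega$ vanishes at $x_1,\dots,x_\nu$.

In both cases $(\mathcal F,\omega,W)$ is admissible, with $W$ the space of constants. Apply Lemma 2.1 with $\Phi=\ell_\nu$. We show by induction that

$$|\ell_\nu(x_*)|\ge r_\nu^L. \tag{2.8}$$

Write $\omega=\ell_\nu v$, where $v=e^{-\|x\|^2}P_{\nu-1}P_{\nu-w}$. The earlier cases of (2.8), together with (2.7), give

$$|v(x_*)|\ge r^{L(1-\epsilon)}/C\ge r^{L-4}/C .$$

This also holds for $\nu=0$. By (2.3),

$$\varphi'(0)=-\nabla\ell_\nu^TG_*^{-1}\big(v(x_*)\nabla\ell_\nu+\ell_\nu(x_*)\nabla v(x_*)\big).$$

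Suppose that (2.8) fails. Since $|\ell_\nu|=1$ and $D$ is bounded, we then have $\|\nabla\ell_\nu\|\ge1/C$. Consequently

$$|\varphi'(0)|\ge r^{L-4}/C-Cr^L>2r^{L-2},$$

which contradicts (2.5). This proves (2.8).

As $\ell_\nu(x_{\nu+1})=0$, we obtain $\|x_{\nu+1}-x_*\|\ge\exp(-aLR^\nu)$. Letting $R$ decrease to $t_w$ completes the proof. □

We now turn to general methods. Their function values can be scattered in all directions, so products of affine functions no longer suffice. We need three more lemmas. Let $\mathbb B$ denote the closed unit ball of $\mathbb R^n$.

**Lemma 2.2.** *Let $(\mathcal F,\omega,W)$ be admissible, let $\Lambda=\{Jq:q\in W,\ |q|\le1\}$, and let $r^{L/n}\le\theta\le1$. Outside an event of probability at most $Cr^{1/2}$, if $f\in\Omega$ then*

$$\nabla^2(\omega q)(x_*)\,G_*^{-1}\Lambda\subset Cr^{-2}|q|\,(\Lambda+\theta\mathbb B) \tag{2.9}$$

*simultaneously for all $q\in W$ with $Jq=0$.*

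**Proof.** Write $J|_W$ as a matrix in an $\mathcal F$-measurable orthonormal basis, and put $\widetilde J=[\,J|_W,\ \theta I\,]$. Each minor of $\widetilde J$ has the form $\Phi(x_*)$ required in Lemma 2.1. Apply that lemma to all the minors.

Let $\widetilde Jv_k=\sigma_kz_k$ be a singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_n\ge\theta$. Fix $\bar q\in W$ with $|\bar q|\le1$. Let a dot denote differentiation when $f$ moves in the direction $\omega\bar q$. The $k\times k$ minors are at most $\sigma_1\cdots\sigma_k$ in modulus, and $r^L\le\sigma_1\cdots\sigma_k$. Hence (2.5) gives, for the $k$-th exterior power,

$$\big\|(\wedge^k\widetilde J)^{\displaystyle\cdot}\big\|\le Cr^{-2}\sigma_1\cdots\sigma_k .$$

Apply this derivative to $v_1\wedge\dots\wedge v_{k-1}\wedge(q,0)$ and take the inner product with $z_1\wedge\dots\wedge z_k$. Since $Jq=0$, only one term of the product rule survives, namely $\sigma_1\cdots\sigma_{k-1}\,z_k^T\dot Jq$. Thus

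$$|z_k^T\dot Jq|\le Cr^{-2}|q|\,\sigma_k\qquad(1\le k\le n).$$

It follows that $\dot Jq=\widetilde Jv$ for some $v$ with $\|v\|\le Cr^{-2}|q|$. By (2.3), $\dot Jq=-\nabla^2(\omega q)(x_*)G_*^{-1}J\bar q$, and (2.9) follows. □

The next lemma shows that an inclusion like (2.9), for a large space of matrices, restores the directions that a few queries remove. Its first step imitates the extraction of a subgraph of large minimum degree from a dense graph.

**Lemma 2.3.** *Given positive integers $n,m,T$, there is $\tau_0>0$ with the following property. Let $W_0\supset\dots\supset W_T$ be Euclidean spaces, each of codimension at most $m$ in the preceding one. Let $F:W_0\to\mathbb R^n$ be linear, and let $\Lambda_i$ be the image of the unit ball of $W_i$. Let $K$ be a space of symmetric $n\times n$ matrices with $\dim K>mn$. Suppose that $0<\tau\le\tau_0$ and*

$$\tau\mathbb B\subset\Lambda_0,\qquad \tau E\Lambda_i\subset\Lambda_i+\tau^{T+2}\mathbb B\quad(E\in K,\ \|E\|\le1,\ 0\le i\le T). \tag{2.10}$$

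*Then the $(m+1)$-th singular value of $F|_{W_T}$ is at least $\tau^{T+2}$.*

**Proof.** Otherwise there is a sequence of counterexamples with $\tau\to0$. We omit the sequence index and pass to subsequences freely. In particular, $K$ converges to a space $\bar K$ with $\dim\bar K>mn$.

Start with $K'=\bar K$. While some $z$ satisfies $1\le\dim K'z\le m$, replace $K'$ by $\{E\in K':Ez=0\}$. Each replacement loses at most $m$ dimensions and enlarges the common kernel. So there are at most $n$ replacements, and the final $K'$ is nonzero.

Let $Y$ be the orthogonal complement of its common kernel. For $0\ne z\in Y$ we have $\dim K'z>m$, and symmetry gives $K'z\subset Y$. In particular $\dim Y>m$. Moreover,

$$\operatorname{span}K'U=Y\quad\text{for every subspace }U\subset Y\text{ of codimension at most }m. \tag{2.11}$$

Indeed, if $z\in Y$ is orthogonal to $K'U$, then $K'z\subset Y\cap U^\perp$. That space has dimension at most $m$, so $z=0$.

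We claim that for each $i$ there is a bounded sequence of linear maps $H_i:Y\to W_i$ such that

$$\tau^{-i-1}FH_iy\to y\qquad(y\in Y). \tag{2.12}$$

For $i=0$ this follows from $\tau\mathbb B\subset\Lambda_0$. Assume it for some $i<T$. The spaces $H_i^{-1}(W_{i+1})$ have codimension at most $m$ in $Y$, and we may suppose that they converge to a space $U$.

Take $y\in U$ and $E\in K'$. Choose $y'\to y$ with $H_iy'\in W_{i+1}$, and $E'\to E$ with $E'\in K$. By (2.10) there is a bounded sequence $q\in W_{i+1}$ with

$$Fq=\tau E'FH_iy'+O(\tau^{T+2}).$$

Hence $\tau^{-i-2}Fq\to Ey$. By (2.11), some of the vectors $Ey$ form a basis of $Y$. The corresponding $q$ define $H_{i+1}$, and the claim follows.

For $i=T$, (2.12) shows that $\dim Y$ singular values of $F|_{W_T}$ are at least a fixed positive multiple of $\tau^{T+1}$. This is a contradiction. □

The last lemma supplies the weight for the next stage.

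**Lemma 2.4.** *Let $(\mathcal F,\omega,W)$ be admissible, and let $m<n$ and $r^{L/19}\le\rho\le r$. Let $\mathcal S$ be an $\mathcal F$-measurable union of $k_0$ points and $k_1$ lines, where $k_0+4k_1<\binom{m+4}{3}$. Let $b=\sum\chi_i^2$, where the $\chi_i$ form an orthonormal basis of the polynomials of degree at most three that vanish on $\mathcal S$.*

*Outside an event of probability at most $Cr^{1/2}$, if $f\in\Omega$ and the $(m+1)$-th singular value of $G_*^{-1}J|_W$ is at least $\rho$, then $b(x_*)\ge\rho^{19}$.*

**Proof.** Apply Lemma 2.1 with $\Phi=b$. Let $Z\subset W$ be spanned by the first $m+1$ right singular vectors. Let $\pi:\mathbb R^n\to\mathbb R^{m+1}$ give the coordinates along the corresponding left singular vectors.

Consider the map $q\mapsto\pi x_*(f+\omega q)$ on $Z$. Its derivative at zero has an inverse of norm at most $1/\rho$. On the ball $|q|\le\rho^2$ the derivative changes by at most $C\rho^2\le\rho/2$. By the contraction principle, the image of this ball contains the ball of radius $\rho^3/2$ about $\pi x_*$.

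Vanishing on $\pi\mathcal S$ imposes at most $k_0+4k_1$ conditions on a cubic in $m+1$ variables. So some nonzero cubic $\bar\chi$ vanishes there. Normalize $\chi=\bar\chi\circ\pi$ by $|\chi|=1$. Then $|\bar\chi|\ge1/C$, and $\chi^2\le b$ everywhere by the Cauchy–Schwarz inequality.

By scaling and equivalence of norms, $|\bar\chi(y)|\ge\rho^9/C$ at some point $y$ of the ball of radius $\rho^3/2$. Thus some $q\in Z$ with $|q|\le\rho^2$ has $\varphi(q)\ge\rho^{18}/C\ge3\rho^{19}$. On the other hand, (2.5) gives $\varphi(q)\le2b(x_*)+\rho^{19}$. □

These lemmas yield the main bound.

**Theorem 2.2.** *There is an absolute constant $c_0$ with the following property. Let $n\ge3$ and fix a general method. For almost every $f$, every nondegenerate local minimizer $x_*$ and every $\gamma\in[1,n]$,*

$$\limsup_{k\to\infty}\frac{A_k}{\gamma N_k+M_k}\le\frac{\log n+2\log\log n+c_0}{n\gamma-\gamma^2/2}. \tag{2.13}$$

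**Proof.** By continuity in $\gamma$ it suffices to treat each rational $\gamma$. Put

$$\delta=1/\log n,\qquad m=\lfloor\delta^2n/3\rfloor .$$

Choose an absolute $n_0$ such that, for $n\ge n_0$,

$$m\ge3,\qquad \delta+6/n\le\tfrac12,\qquad \tfrac12\delta^2n^2-2n>mn,\qquad \tbinom{m+4}{3}>\tfrac52n^2 . \tag{2.14}$$

Suppose first that $n\ge n_0$, and set

$$T=\big\lceil2n^2/\lfloor m/3\rfloor\big\rceil,\qquad L=19n(4T+9),\qquad R=1+38(4T+9).$$

Then $R=O(n\log^2n)$.

*Step 1: stages and weights.* Divide the queries into consecutive stages, each as long as possible subject to a total cost of at most $(1-\delta)Q$. The end of a stage is determined by the answers already received. Since $Q\ge n\gamma/2$, one query costs at most $3\gamma\le6Q/n$. Every stage therefore costs at least $(1-\delta-6/n)Q$.

Let $\mathcal S_\nu$ consist of the points and lines queried in stage $\nu$, together with the point named just before each of these queries. A stage has at most $Q\le n^2/2$ queries, so $k_0+4k_1\le5n^2/2$. Let $b_\nu\ne0$ be the polynomial that Lemma 2.4 attaches to $\mathcal S_\nu$, and put

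$$\omega=\omega_\nu=e^{-\|x\|^2}\prod_{j<\nu}b_j^2 .$$

This weight vanishes, with its derivatives up to order three, on every earlier $\mathcal S_j$. So all earlier queries vanish on $\omega\mathcal P$.

Split the vector queries of stage $\nu$ into scalar components. There are at most $n$ vector queries, so the stage has at most $2n^2$ observations. Pad them with zero maps to form $T$ blocks of length $\lfloor m/3\rfloor$.

Let $\mathcal F_i$ be the information after $i$ blocks. Let $W_i$ consist of the $q\in\mathcal P$ for which all observations so far vanish on $\omega q$. Then $W_0=\mathcal P$, and each $(\mathcal F_i,\omega,W_i)$ is admissible. A scalar observation imposes at most one condition on $q$, and a line imposes at most three. Hence $W_{i+1}$ has codimension at most $m$ in $W_i$.

Put $\tau=r^4$, $\theta=\tau^{T+2}$ and $\rho=r^{4T+9}$. Discard the exceptional events of Lemma 2.2 for all the $W_i$, and that of Lemma 2.4 for $W_T$ and $\mathcal S_\nu$. For $f\in\Omega$ we prove by induction that

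$$\omega_\nu(x_*)\ge r_\nu . \tag{2.15}$$

This holds for $\nu=0$ because $a$ is large. Assume it at stage $\nu$.

*Step 2: many Hessians remain undetected.* Let $N$ and $M$ be the query counts within this stage, and put $y=(1-\delta)n-N$. The inequality $\gamma N+M\le(1-\delta)Q$ gives

$$M\le\gamma y-\frac{(1-\delta)\gamma^2}2\le\frac{y^2}{2(1-\delta)},\qquad 0\le y\le(1-\delta)n .$$

Therefore

$$\frac{(n-N)^2}2-M\ge\frac{\delta^2n^2}2+\delta y\Big(n-\frac{y}{2(1-\delta)}\Big)\ge\frac{\delta^2n^2}2 . \tag{2.16}$$

Let

$$V=\{q\in W_T:\ q(x_*)=0,\ \nabla q(x_*)=0\}.$$

Write $q(x)=\frac12\tilde x^TX\tilde x$, where $\tilde x=(1,x)$ and $X$ is symmetric of order $n+1$. The conditions $q(x)=0$ and $\nabla q(x)=0$ are equivalent to $X\tilde x=0$. They make a gradient query at $x$ vanish on $\omega q$. For a Hessian product we have

$$\nabla^2(\omega q)v=\big[\omega\,\nabla^2q\,v+(\partial_v\omega)\nabla q\big]+(\partial_vq)\nabla\omega+q\,\nabla^2\omega\,v .$$

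This vanishes at $x$ if $X$ annihilates the vector $\omega(x)(0,v)+\partial_v\omega(x)\,\tilde x$ and $q(x)=\partial_vq(x)=0$.

Thus $q\in V$ whenever $X$ annihilates $N+1$ given vectors and satisfies $M+2N$ further linear conditions. By (2.16) and (2.14),

$$\dim V\ge\tfrac12(n-N)(n-N+1)-M-2N>mn .$$

A member of $V$ is determined by its Hessian, and $|q|\le C\|\nabla^2q\|$. Hence the space of symmetric matrices

$$K=\{G_*^{-1/2}\,\nabla^2q\;G_*^{-1/2}:\ q\in V\}$$

has dimension greater than $mn$.

*Step 3: the minimizer remains uncertain.* We verify (2.10) for $F=G_*^{-1/2}J$. For $q(x)=v^T(x-x_*)$ we have $Jq=\omega(x_*)v$. So (2.15) gives $\Lambda_0\supset(r/C)\mathbb B\supset\tau\mathbb B$.

Each $q\in V$ belongs to every $W_i$, and it satisfies $Jq=0$ and $\nabla^2(\omega q)(x_*)=\omega(x_*)\nabla^2q$. The space $V$ depends on $x_*$ and on later answers, which is allowed because (2.9) holds for all such $q$ simultaneously. Multiplying (2.9) by $G_*^{-1/2}$ and using (2.15), we get

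$$E\Lambda_i\subset Cr^{-3}(\Lambda_i+\theta\mathbb B)\qquad(E\in K,\ \|E\|\le1).$$

Since $Cr^{-3}\tau\le1$, (2.10) holds. Also $\tau\le\tau_0$ when $a$ is large.

By Lemma 2.3, the $(m+1)$-th singular value of $G_*^{-1}J|_{W_T}$ is at least $\theta/C\ge\rho$. Lemma 2.4 now gives $b_\nu(x_*)\ge\rho^{19}$. Therefore

$$\omega_{\nu+1}(x_*)\ge r\rho^{38}=r^R=r_{\nu+1},$$

which completes the induction.

*Step 4: the error.* Let query $k+1$ belong to stage $\nu$. Then $x_k\in\mathcal S_\nu$, so $b_\nu(x_k)=0$. If $x_k\in D$, it follows that $\|x_k-x_*\|\ge\rho^{19}/C$. Otherwise $\|x_k-x_*\|\ge\varrho/2$. In either case $\|x_k-x_*\|\ge r_{\nu+1}$. Hence, as $k\to\infty$,

$$A_k\le\nu\log R+O(1),\qquad \gamma N_k+M_k\ge\nu\,(1-\delta-6/n)\,Q .$$

Finally, with an absolute implied constant,

$$\frac{\log R}{1-\delta-6/n}\le\log n+2\log\log n+O(1).$$

This proves (2.13) for $n\ge n_0$.

*Step 5: small dimensions.* For $n<n_0$, let each stage consist of one query. Take $m=n-1$ and $T=0$, and define $L,R,\rho,\mathcal S_\nu,\omega_\nu$ as before. Now $\mathcal S_\nu$ is known when the stage begins, and $k_0+4k_1\le5$.

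Under (2.15), all $n$ singular values of $G_*^{-1}J$ on $W_0=\mathcal P$ are at least $r/C\ge\rho$. So Lemma 2.4, applied with $\mathcal F_0$ and $W_0$, completes the induction directly. As in Step 4, the left side of (2.13) is at most $\log R=\log343$. Since $Q\le n_0^2/2$, increasing $c_0$ covers these dimensions. □

We next analyse Algorithm (M).

**Theorem 2.3.** *Let $n\ge3$ and let $f$ satisfy Assumption A. From any starting point, Algorithm (M) either stops at the minimizer $x_*$ or converges to it. In the second case, every sufficiently late cycle uses $n-d+S$ gradients and $d(d+1)/2+S$ function values, and the errors $\varepsilon_\nu$ at the beginnings of the cycles satisfy*

$$\varepsilon_{\nu+1}=O(\varepsilon_\nu^{S+1}). \tag{2.17}$$

*All points evaluated in such a cycle lie within $O(\varepsilon_\nu)$ of $x_*$.*

**Proof.** The quotient $(f(x+\lambda p)-f(x))/(\lambda p^Tg)$ decreases continuously from $1$ to $-\infty$. So every line search ends after finitely many trials.

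By Taylor's formula, the matrix of steps 2° and 3° satisfies $\|B-G(x)\|=O(h)$. Since $h\le1/\nu$, its eigenvalues lie in $[1/(2\kappa),2\kappa]$ in all late cycles. The left inequality in (1.3) then gives

$$\lambda\ge\frac{2(1-\alpha_2)\,|p^Tg|}{\kappa\|p\|^2}\ge\frac{1-\alpha_2}{\kappa^2}.$$

The right inequality shows that each step reduces $f$ by at least a fixed multiple of $\|g\|^2$. Hence $g\to0$ and $x\to x_*$.

It follows that $B\to G_*$ and $f(x+p)-f(x)=(\frac12+o(1))\,p^Tg$. So $\lambda=1$ is eventually always accepted, which gives the evaluation counts.

Since $f$ decreases and $h\le\kappa\varepsilon_\nu$, all points of a late cycle lie within $O(\varepsilon_\nu)$ of $x_*$, and $\|B-G_*\|=O(\varepsilon_\nu)$. The identity

$$x+p-x_*=B^{-1}\int_0^1\big(B-G(x_*+t(x-x_*))\big)\,dt\;(x-x_*)$$

shows that each of the $S$ steps multiplies the error by $O(\varepsilon_\nu)$. This proves (2.17). □

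It remains to compare the bounds. By (2.17), throughout cycle $\nu$ the accuracy (1.5) is at least $\nu\log(S+1)-O(1)$, and $\log(S+1)\ge\log n-\log\log n$. We make three choices of $d$.

(a) Take $d=\lfloor\gamma\rfloor$. A late cycle costs

$$Q+\tfrac12(\gamma-d)^2+\tfrac12d+S(\gamma+1)\le Q\Big(1+\frac{4S+2}{n}\Big).$$

So the efficiency is at least $(\log n-\log\log n-7)/Q$.

(b) Given $\mu\ge1/n$, let $\zeta\in(0,1)$ solve $\zeta^2=2\mu(1-\zeta)$. Then $\zeta n\ge1$, and

$$\frac{\zeta+\mu}{\zeta-\zeta^2/2}=\frac1{1-\zeta}=\Psi(\mu).$$

If $\limsup M_k/N_k\le\mu n$, then (2.13) with $\gamma=\zeta n$ gives

$$\limsup_{k\to\infty}\frac{A_k}{N_k}\le\Psi(\mu)\,\frac{\log n+2\log\log n+c_0}{n}. \tag{2.18}$$

Now take $d=\lfloor\zeta n\rfloor-1$. Then $d(d+1)/2\le\zeta^2n^2/2\le\mu n(n-d)$, so Algorithm (M) satisfies the restriction on $M_k/N_k$. It achieves

$$\liminf_{k\to\infty}\frac{A_k}{N_k}\ge\frac{\log(S+1)}{(1-\zeta)n+S+2}.$$

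(c) Take $d=0$, regard every evaluation point as an iterate, and join successive points by lines. This is a line search method with $\liminf A_k/k\ge\log(S+1)/(n+S)$. On the other hand, $t_w^{w-1}\log t_w\le2$. Hence $n\log t_w\le\log n-\log\log n+O(1)$ for $w=n$ and for $w=n-1$.

The almost sure bounds also apply within Assumption A. We have $\sup_t|t|^je^{-t^2}\le j^{j/2}$ for $j\ge1$. Differentiating (1.7) term by term, we see that the supremum over $\mathbb R^n$ of the modulus of each derivative of $u$ has finite expectation. So for small $\eta$ the entire function $\frac12\|x\|^2+\eta u$ satisfies Assumption A with positive probability. By Fubini's theorem, every method has such a function on which its bound holds for almost every seed.

Say that a method *guarantees* a lower limit if it achieves at least that value, almost surely, for every $f$ satisfying Assumption A. We have proved the following.

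**Theorem 2.4.** *Under Assumption A, the following statements hold as $n\to\infty$. They remain true if $f$ is also required to be entire.*

*(i) Uniformly for $1\le\gamma\le n$, the supremum of the values of $\liminf A_k/(\gamma N_k+M_k)$ guaranteed by general methods is*

$$\frac{\log n+O(\log\log n)}{n\gamma-\gamma^2/2}.$$

*(ii) Let $\mu\ge1/n$ remain bounded. Among general methods with $\limsup M_k/N_k\le\mu n$, the supremum of the guaranteed values of $\liminf A_k/N_k$ is*

$$\Big(1+\mu+\sqrt{\mu^2+2\mu}\Big)\,\frac{\log n+O(\log\log n)}{n}.$$

*(iii) Among line search methods, with or without gradients along the search lines, the supremum of the guaranteed values of $\liminf A_k/k$ is*

$$\frac{\log n-\log\log n+O(1)}{n}.$$

*In each case Algorithm (M) attains the stated expression.*

For $\gamma=n/2$, part (i) gives efficiency $(\frac83+o(1))\log n/n^2$. A method with $M_k=0$, or with $N_k=0$, has efficiency at most $(2+o(1))\log n/n^2$ at this price, as (2.13) shows when applied with $\gamma=1$ and $\gamma=n$ respectively. This is the factor $4/3$ mentioned in the Introduction.
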